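# D-SCI: Two-Stage Conformal Inference with Minimax-Optimal Coverage Error for Cox-MLP

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibrating a band for a censored survival time requires a censoring model or a survival model, and the error in fitting them passes into the coverage. When only one model is correct, the guarantees for T-SCI (Teng et al., 2021) and for later doubly robust methods are at best linear in that error. We show that the dependence can be made quadratic. Our two-stage algorithm, *D-SCI*, has finite-sample lower and upper coverage bounds under strong ignorability and under conditionally independent right censoring, provided the censoring hazard is bounded. We express its coverage error through the approximation errors and complexities of the two model classes, and we prove that this rate is minimax optimal. For a Cox-MLP with $p$ weights, a nonparametric baseline hazard and no censoring model, the coverage is $1-\alpha\pm\tilde O(p/n)$, where earlier bounds give $\tilde O(\sqrt{p/n})$.

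## 1 Introduction

A band for a survival time should cover with probability close to $1-\alpha$. Less coverage is unsafe, and more coverage wastes length. With complete data and no ties, conformal inference achieves this up to $1/n$ (Romano et al., 2019). Censoring hides some of the outcomes needed for calibration, so a model must stand in for them.

Teng et al. (2021) studied this problem for Cox regression with a neural predictor (Cox-MLP). Their main theorem concerns the algorithm T-SCI. It assumes strong ignorability and lets the calibration size tend to infinity. The coverage deficit is then at most $M_1/2$ if the weights have error $M_1$, and at best $O(M_2^{1/3})$ if the quantiles have error $M_2$. Their upper bound on coverage needs both errors to be small.

The best general bounds we know since then have the form
$$n^{-1/2}+(\text{error of the censoring fit})\times(\text{error of the survival fit})$$
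(Yang et al., 2024; Farina et al., 2025; Mao, 2026). Suppose the censoring and survival classes have approximation errors $a,b$ and statistical errors $s_h,s_m$. This bound then reads
$$n^{-1/2}+(a+s_h)(b+s_m).\tag{1}$$
If one class is correct and the other is wrong, the statistical error of the correct class enters (1) linearly.

Three obstacles stand in the way of a better bound. First, the product comes from the Cauchy–Schwarz inequality, so the two fitting errors must be made nearly orthogonal without knowing which model is correct. Second, the band must be selected without paying $n^{-1/2}$. Third, lower bounds for estimation do not apply to coverage, because marginal coverage averages the sampling noise away.

In this paper, we show that the optimal two-sided coverage error has order
$$\mathcal R(a,b)=ab+s_m\min(a,s_m)+s_h\min(b,s_h)+\min(s_h,s_m)^2.\tag{2}$$
This never exceeds the product in (1). It is at most $2s_h^2$ when the censoring class is correct, and at most $2s_m^2$ when the survival class is correct.

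Our contributions are the following.

- We construct D-SCI, which attains (2) in finite samples without knowing $a$ or $b$ (Theorem 2). It needs neither strong ignorability nor the censoring times of uncensored subjects.
- For Cox-MLP we obtain coverage error $\tilde O(p/n)$ with no censoring model. The nonparametric baseline costs only $\log^2 n/n$ (Corollary 2).
- We prove that no informative procedure improves on (2) in the worst case, including when (2) is far below $n^{-1/2}$ (Theorem 4).

## 2 Related work

**Conformal inference.** Weighted conformal inference is due to Tibshirani et al. (2019). Lei and Candès (2021) proved its double robustness, and Teng et al. (2021) adapted their analysis to Cox-MLP (Katzman et al., 2018; Kvamme et al., 2019). Pournaderi (2026) describes the first-order effect of estimated weights. Gibbs et al. (2025) obtain two-sided error of order $d/n$ when a bounded covariate weight lies in a known $d$-dimensional *linear* space. Our classes may be nonlinear, infinite-dimensional and misspecified.

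**Censored data analysis.** Candès et al. (2023) and Gui et al. (2024) assume that all censoring times are observed. Sesia and Svetnik (2025) impute the missing ones. Farina et al. (2025), Si and Qiu (2025) and Mao (2026) use the augmented score of Robins and Rotnitzky (1992), as we do. Theorem 3 of Mao (2026) is an explicit finite-sample bound of the product type above. It holds conditionally on the calibration data, and our Theorem 3 is the corresponding statement for D-SCI.

**Rates beyond the product.** Calibrated nuisance fits can remove first-order bias under further conditions on the fits (Díaz, 2019; van der Laan et al., 2024). Closest to our work, Gu et al. (2026) show that the statistical error of a generic class can enter *squared* in the estimation of linear functionals. Gu (2026) and Hu and Simchi-Levi (2026) determine minimax risks for the partial linear model. We take from these papers the separation of approximation and statistical errors, and the idea of balancing with a quadratic offset. The form of (2) parallels their rates. Their results concern estimation from uncensored data and stop at $n^{-1/2}$.

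**Forecasting.** Our first stage is defensive forecasting (Vovk et al., 2005) against multiaccuracy tests. Kim et al. (2022) used such tests to handle unknown covariate shifts. Our second stage is a Robbins–Monro (1951) recursion, as in adaptive conformal inference (Gibbs and Candès, 2021).

## 3 Preliminary

Let $X$ be the covariate, $T>0$ the survival time and $C$ the censoring time. We observe i.i.d. copies of $O=(X,Y,\Delta)$, where $Y=\min(T,C)$ and $\Delta=\mathbb I\{T\le C\}$. There is a training fold, and there are three calibration folds of size $n\ge3$ each. The test point is $(X',T')$. Except in Corollary 2, we condition on the training fold.

**Censoring mechanism.**

**Assumption 1.** We have $T\perp C\mid X$, and $C$ takes values in $\{t_1<\dots<t_K\}\cup\{\infty\}$. For known $\nu_k\in(0,1)$ and $B\ge2$ with $\prod_k(1-\nu_k)\ge1/B$,
$$\mathbb P(C=t_k\mid C\ge t_k,X=x)=\nu_k\lambda^0_k(x),\qquad \lambda_k^0(x)\in[0,1].$$

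The function $\lambda^0$ is unknown and otherwise arbitrary. The symbol $\lesssim$ hides constants depending only on $B$, and in particular not on $K$.

Strong ignorability, $T\perp\Delta\mid X$, is the case $K=1$ whenever $\mathbb P(\Delta=1\mid X)\ge1/B$. To see this, reset $C$ to $0$ if $\Delta=0$ and to $\infty$ if $\Delta=1$, and take $t_1=0$, $\nu_1=1-1/B$. Continuous censoring times are treated in Section B.1.

**Candidate bands.** The training fold supplies nested bands
$$\emptyset=\mathcal C_0(x)\subseteq\mathcal C_1(x)\subseteq\dots\subseteq\mathcal C_J(x)=\mathbb R,\qquad J\ge2.$$
An example is the T-SCI family $[\hat q_{lo}(x)-\eta,\hat q_{hi}(x)+\eta]$, with $\eta$ on a fine grid. Put
$$I_j=\mathbb I\{T\in\mathcal C_j(X)\},\qquad \theta_j=\mathbb E I_j,\qquad m^0_{jk}(x)=\mathbb E[I_j\mid T>t_k,X=x].$$
The last quantity is arbitrary when the conditioning event is null.

**Risk sets.** Define the observable indicators
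$$N_k=\mathbb I\{\Delta=0,Y=t_k\},\qquad R_k^+=\mathbb I\{Y>t_k\},\qquad R_k=R_k^++N_k.$$
Let $\pi_k(x)=\mathbb E[R_k\mid X=x]$. For $f,f'\in\mathbb R^K$, set $\langle f,f'\rangle_x=\sum_k\nu_k\pi_k(x)f_kf'_k$. For functions of $X$, set $\|f\|^2=\mathbb E\|f(X)\|_X^2$. Products of vectors are coordinatewise.

**Model classes.** Let $\mathcal H$ be a class of candidates for $\lambda^0$, and let $\mathcal M$ be a class of candidates for $(m^0_j)_{0<j<J}$. All coordinates lie in $[0,1]$, and both classes may depend on the training fold. Their approximation errors are
$$a=\inf_{\lambda\in\mathcal H}\|\lambda-\lambda^0\|,\qquad b_j=\inf_{m\in\mathcal M}\|m_j-m_j^0\|,\qquad b=\max_jb_j,$$
with $b_0=b_J=0$.

Let $\mathcal N(\epsilon)$ be the least size of a sup-norm $\epsilon$-net contained in a class. We call $s\in(0,1]$ a *critical radius* of the class if
$$\int_{s^2/4}^{s}\sqrt{\log(nJ\mathcal N(\epsilon))}\,d\epsilon\le\sqrt n\,s^2.\tag{3}$$
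This is the usual entropy condition for the rate of least squares. For a class with $A$ elements, $s^2=\log(nJA)/n$ works if it is at most one. We fix critical radii $s_h$ for $\mathcal H$ and $s_m$ for $\mathcal M$, and use them in (2).

## 4 Forecasting the Coverage of a Band

This section builds an observable proxy for $I_j$ whose mean is within $O(\mathcal R(a,b_j))$ of $\theta_j$.

**The pseudo-outcome.** For $\lambda,m\in[0,1]^K$, let
$$W_k(\lambda)=\prod_{k'\le k}(1-\nu_{k'}\lambda_{k'})^{-1}\in[1,B],\qquad W_0=1.$$
Put $r=\sum_kR_k^+$. The inverse censoring weight is $\omega(\lambda)=\Delta W_r(\lambda)$. Following Buckley and James (1979), the imputed indicator is $\tilde I_j=\Delta I_j+\sum_kN_km_k$. We use two residuals, each linear in $f\in\mathbb R^K$:
$$\xi_\lambda(f)=\sum_kf_k(N_k-\nu_k\lambda_kR_k),\qquad \zeta_{j,m}(f)=\sum_k\nu_kf_kR_k^+(\tilde I_j-m_k).$$
The augmented score has two equal forms (Lemma 1):
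$$Z_j(\lambda,m)=\omega(\lambda)I_j+\xi_\lambda(W(\lambda)m)=\tilde I_j+\zeta_{j,m}(\lambda W(\lambda)).\tag{4}$$
Thus changing $m$ changes $Z_j$ by a censoring residual, and changing $\lambda$ changes it by a survival residual. We will make all these residuals small at once.

**The tests.** For each class, with its own radius $s$, put $\epsilon_l=2^{-l}s$. Let $\bar l$ be the first $l\ge0$ with $\epsilon_l\le s^2$. Choose minimal $\epsilon_l$-nets $\mathcal H_l$, respectively $\mathcal M_l$, for $l\le\bar l$. Give each element of level $l\ge1$ a parent, written $\operatorname{pa}$, in level $l-1$ and within distance $\epsilon_{l-1}$. Set
$$D_l=\log(nJ\mathcal N(\epsilon_l)),\qquad \sigma_l=\min(1,\sqrt{D_l/n}),\qquad \gamma_k=\frac{\prod_{k'<k}(1+2\nu_{k'})}{\prod_{k'\le k}(1-\nu_{k'})}\in[1,B^3].$$

A *forecast* is a point $z=(\lambda,m_1,\dots,m_{J-1})\in[0,1]^{KJ}$, with the conventions $m_0\equiv0$ and $m_J\equiv1$. The *tests* $\phi(O,z)$ are listed below. Class members are evaluated at $X$, and $0<j<J$ unless stated otherwise.

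- **T1.** $\xi_\lambda(\lambda'-\lambda)$, for $\lambda'\in\mathcal H_0$.
- **T2.** $\zeta_{j,m_j}(\gamma(m'_j-m_j))$, for $m'\in\mathcal M_0$.
- **T3.** $\pm[Z_j(\lambda',m_j)-Z_j(\lambda,m_j)]$ for $\lambda'\in\mathcal H_0$, and $\pm[Z_j(\lambda,m'_j)-Z_j(\lambda,m_j)]$ for $m'\in\mathcal M_0$.
- **T4.** For $l\ge1$: $\pm\frac{\sigma_l}{\epsilon_l}[Z_j(\lambda',m_j)-Z_j(\operatorname{pa}\lambda',m_j)]$ for $\lambda'\in\mathcal H_l$, and $\pm\frac{\sigma_l}{\epsilon_l}[Z_j(\lambda,m'_j)-Z_j(\lambda,(\operatorname{pa}m')_j)]$ for $m'\in\mathcal M_l$.
- **T5.** $\pm n^{-1/2}\xi_\lambda(W(\lambda)m_j)$, for $0\le j\le J$.

T1 and T2 enforce accuracy. T3 and T4 enforce near-orthogonality of the two errors. T5 keeps the mean of $Z_j$ nearly monotone in $j$.

By (4) and Lemma 1, every test equals $\xi_\lambda(f_\phi)$ or $\zeta_{j,m_j}(f_\phi)$, where $f_\phi(x,z)$ is continuous in $z$ and $\|f_\phi\|_\infty\le2B^3$. Group the tests by type, class and level. Divide a unit of initial capital equally among the groups and then equally within each group, giving $V_0(\phi)$. Let $\beta=1/(32B^7)$, and let $\Pi$ be the projection onto $[0,1]$.

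**Algorithm 1 (defensive forecasts).** For each observation $i=1,\dots,n$ of the first calibration fold:

1. Let $F^{(0)}=\sum V_{i-1}(\phi)f_\phi$, summed over tests of the form $\xi_\lambda$. Let $F^{(j)}$ be the same sum over tests of the form $\zeta_{j,m_j}$.
2. Define $z_i(x)$ as a solution $z$ of
$$\lambda_k=\Pi\big(\lambda_k+F^{(0)}_k(x,z)\big),\qquad m_{jk}=\Pi\Big(m_{jk}+\sum_{k'\le k}\nu_{k'}F^{(j)}_{k'}(x,z)\Big).\tag{5}$$
3. Update $V_i(\phi)=V_{i-1}(\phi)\{1+\beta\phi(O_i,z_i(X_i))\}$.

Brouwer's theorem gives a solution of (5). The equations are continuous in $z$ and measurable in the other arguments, so a solution can be chosen measurably.

For a fresh observation $O$, draw an independent uniform $S\in\{1,\dots,n\}$ and write $(\hat\lambda,\hat m)=z_S(X)$. Let $\mathbb E_1$ be expectation over the fresh subject and $S$, given the first fold. Define
$$\hat Z_j=Z_j(\hat\lambda,\hat m_j),\qquad \psi_j=\mathbb E_1\hat Z_j,\qquad \mu_j=\mathbb E_1[\omega(\hat\lambda)I_j].$$

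**Theorem 1 (Second-Order Bias).** *Under Assumption 1, with probability at least $1-2/n$, for all $j$,*
$$|\psi_j-\theta_j|\lesssim\mathcal R(a,b_j),\qquad |\psi_j-\mu_j|\lesssim\log(nJ)/\sqrt n.$$

## 5 D-SCI: Improved Coverage

Theorem 1 reduces our task to choosing $\hat j$ with $\mathbb E\psi_{\hat j}\approx1-\alpha$. We bracket the target between two nearby bands and learn the probability of using each. Coverage is linear in this probability, so its sampling error averages out.

Extend sequences indexed by $j$ to $u\in[0,J]$ by linear interpolation, and put
$$\rho=10B\log(nJ)/\sqrt n,\qquad \delta=\log n/n.$$
Throughout this section, Assumption 1 holds and $\rho\le\min(\alpha,1-\alpha)$.

**Algorithm 2 (D-SCI).**

1. Run Algorithm 1 on the first calibration fold. Give each observation in the other two folds its own independent $S$.
2. Let $\hat\psi(u)$ be the average of $\hat Z(u)$ over the second fold. Let $u_\pm$ be the smallest solutions of $\hat\psi(u_\pm)=1-\alpha\pm\rho$. They exist because $\hat Z_0=0$ and $\hat Z_J=1$.
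3. Start from $y_0=1/2$. For each observation $i$ of the third fold, set
$$y_i=\Pi\Big(y_{i-1}+\frac\delta\rho\big[1-\alpha-(1-y_{i-1})\hat Z^{(i)}(u_-)-y_{i-1}\hat Z^{(i)}(u_+)\big]\Big).$$
4. Take $\hat u=u_+$ with probability $y_n$, and $\hat u=u_-$ otherwise. Round $\hat u$ at random to an adjacent integer $\hat j$ with conditional mean $\hat u$.

**Output:** $\hat C=\mathcal C_{\hat j}$.

**Theorem 2 (Lower and Upper Bounds).** *The output of D-SCI satisfies*
$$\big|\mathbb P(T'\in\hat C(X'))-(1-\alpha)\big|\lesssim\mathbb E\,\mathcal R(a,b_{\hat j})\le\mathcal R(a,b).$$

The next theorem shows that this accuracy does not come from mixing very wide and very narrow bands.

**Theorem 3 (Realized Coverage).** *Put $\theta_{-1}=0$ and $\theta_{J+1}=1$. With probability at least $1-3/n$,*
$$\theta_{\hat j-1}-\varepsilon\le1-\alpha\le\theta_{\hat j+1}+\varepsilon,\qquad\text{where}\quad \varepsilon\lesssim\rho+\min_j\big\{|\theta_j-(1-\alpha)|+\mathcal R(a,b_j)\big\}.$$

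If consecutive $\theta_j$ differ by at most $\rho$, the band actually returned therefore has coverage $1-\alpha\pm O(\rho+\mathcal R(a,b))$.

**The setting of T-SCI.** Assume strong ignorability and $e(x)=\mathbb P(\Delta=1\mid X=x)\ge1/B$. Let $\hat w\ge0$ estimate $w=\mathbb P(\Delta=1)/e$. With norms taken under the law of $X$ given $\Delta=1$, put
$$M_1=\|\hat w-w\|_{L_1},\qquad \bar M_1=\min(1,\|\hat w-w\|_{L_2}).$$
Use the T-SCI bands with $\eta\in n^{-1}\mathbb Z\cap[-n,n]$.

**Corollary 1.** *With the classes in Section A.4, the two-sided coverage error of D-SCI is $O(M_1+\log n/n)$.*

*Suppose also that $\hat q_{lo},\hat q_{hi}$ are uniformly within $M_2$ of quantiles enclosing conditional probability $1-\alpha$. Suppose the conditional density of $T$ lies in $[f_1,f_2]\subset(0,\infty)$ within distance $r_0>0$ of these quantiles. Then the error is*
$$O\Big(\min\Big\{M_1,\ \bar M_1\Big(M_2+\frac{\log n}{\sqrt n}\Big)\Big\}+\frac{\log n}{n}\Big),$$
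*with a constant depending on $B,f_1,f_2,r_0,\alpha$.*

So either accurate fit alone gives both coverage bounds. The larger gain comes from passing whole classes to the algorithm.

**Cox-MLP.** Let $T=\min(T^*,\tau)$, where $T^*$ has conditional cumulative hazard $\Lambda_0(t)e^{g_0(x)}$ on $[0,\tau]$. Assume that $\Lambda_0$ is $L$-Lipschitz and that $g_0$ lies in a known class $\mathcal G$ of functions bounded by $L$. Let $D$ be the logarithm of the size of a sup-norm $1/n$-net of $\mathcal G$. Let the bands be intervals, and let the training fold have size $n$.

**Corollary 2.** *With $\mathcal M$ as in Section A.5 and any $\mathcal H$, for every censoring law satisfying Assumption 1,*
$$\big|\mathbb P(T'\in\hat C(X'))-(1-\alpha)\big|\le c(B,L,\tau)\,\frac{D+\log J+\log^2n}{n}.$$

For networks with $p$ weights in $[-1,1]$ whose output is uniformly $L'$-Lipschitz in the weights, $D=O(p\log(2+nL'))$. If the Cox model is false but $\lambda^0\in\mathcal H$, the same algorithm has error $O(s_h^2)$ by Theorem 2.

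## 6 Optimality

A procedure that returns $\mathbb R$ with probability $1-\alpha$ and $\emptyset$ otherwise has exact coverage. A lower bound must exclude it. We require only that the band be informative under one reference law.

Take $K=1$, $t_1=0$ and $\nu_1=3/4$, and fix any candidate bands. Fix a law $F_*$ on $(0,\infty)$ and a function $h$ with $|h|\le1$ and $\int h\,dF_*=0$. Under $P_0$, let $X\sim U[0,1]$, $T\sim F_*$ and $\Delta\sim\mathrm{Bernoulli}(1/2)$ be independent. The *informativeness* of a procedure $\hat C$ is
$$\kappa=\big|\mathbb E_{P_0}[h(T')\,\mathbb I\{T'\in\hat C(X')\}]\big|.$$
It vanishes for every $h$ only if the event of being covered is independent of $T'$.

**Theorem 4 (Minimax Optimality).** *Let $a,b\in[0,1]$. Let $A_h,A_m>(nJ)^8$ be integers such that $s_h^2=\log(nJA_h)/n$ and $s_m^2=\log(nJA_m)/n$ are at most one. There are classes with $|\mathcal H|\le A_h$ and $|\mathcal M|\le A_m$, both correct under $P_0$, with the following property.*

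*For every randomized set-valued procedure using at most $4n$ observations, some strongly ignorable law satisfying Assumption 1, with approximation errors at most $a$ and $b$, gives*
$$\big|\mathbb P(T'\in\hat C(X'))-(1-\alpha)\big|\ge\frac{\kappa}{648}\,\mathcal R(a,b)-n^{-2}.$$

For example, take $F_*=U(0,1)$, $h(t)=1-2t$, $J=n$ and $\mathcal C_j=(0,j/n]$ for $0<j<n$. D-SCI has $\kappa=\mathbb E[\theta_{\hat j}(1-\theta_{\hat j})]$. By Theorem 3, this tends to $\alpha(1-\alpha)$ when $\min(s_h,s_m)\to0$. Hence Theorems 2 and 4 match up to constants. Section B.2 shows that the term $D/n$ in Corollary 2 is also necessary.

## 7 Conclusion

We determined the minimax two-sided coverage error under censoring in terms of two model classes. One correct class is enough to make the error quadratic in its statistical error.

The result has limitations. It assumes a known bound on the censoring hazard, which the theorem of Teng et al. (2021) does not. The constants are large. Optimality is in the worst case over classes of given sizes, and particular classes may allow smaller error. Algorithm 1 enumerates nets and solves fixed-point problems, so we claim no computational efficiency and report no experiments.

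# Supplementary Materials

## A Proofs

Write $\mathbb E_x$ for expectation given $X=x$. Put
$$\bar\nu=\sum_k\nu_k\le\log B\le B-1,\qquad \pi_k^+=\mathbb E_xR_k^+=\pi_k(1-\nu_k\lambda_k^0).$$
Note that $\pi_k\ge\pi_k^+\ge\pi_{k+1}$. Norms of expressions involving $\hat\lambda$ or $\hat m$ also average over $S$.

### A.1 Proof of Theorem 1

We use Lemmas 1–4, proved below. For each class, (3) and the monotonicity of $\mathcal N$ give
$$D_0\le2ns^2,\qquad \sum_{l=1}^{\bar l}\epsilon_l\sqrt{D_l/n}\le2s^2.\tag{6}$$
For the second bound, compare the $l$-th term with the integral over $[\epsilon_l/2,\epsilon_l]\subset[s^2/4,s]$.

In particular $s^2\ge1/(2n)$, so there are $O(\log n)$ groups of tests. A test of level $l$ therefore has $\log(n/V_0(\phi))\lesssim D_l$. A test T5 has $\log(n/V_0(\phi))\lesssim\log(nJ)$. We work on the event of Lemma 4.

We have $\psi_j=\theta_j$ for $j\in\{0,J\}$. Fix $0<j<J$, $\lambda^*\in\mathcal H$ and $m^*\in\mathcal M$. Put
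$$a_*=\|\lambda^*-\lambda^0\|,\qquad b_*=\|m_j^*-m_j^0\|,\qquad \Psi(\lambda,m)=\mathbb E_1Z_j(\lambda,m_j).$$
Approximate $\lambda^*$ in the finest net and follow parents to $\lambda'\in\mathcal H_0$. Then $\|\lambda'-\lambda^*\|_\infty\le2s_h$. Define $m'\in\mathcal M_0$ from $m^*$ in the same way.

**Step 1: accuracy.** Let $d=\lambda'-\hat\lambda$. By Lemma 2, test T1 has mean at least $\|d\|^2-\|d\|\|\lambda'-\lambda^0\|$ and second moment at most $2B\|d\|^2$. Lemma 4 gives
$$\|d\|^2-\|d\|\|\lambda'-\lambda^0\|\le\tfrac18\|d\|^2+O(s_h^2).$$
Now let $d=m'_j-\hat m_j$. By Lemmas 2 and 3, test T2 has mean at least $\frac14\|d\|^2-B^4\|d\|\|m'_j-m^0_j\|$ and second moment at most $B^7\|d\|^2$. Lemma 4 bounds its mean by $\frac1{16}\|d\|^2+O(s_m^2)$. Solving the two quadratic inequalities yields
$$\|\hat\lambda-\lambda'\|+\|\hat\lambda-\lambda^0\|\lesssim a_*+s_h,\qquad \|\hat m_j-m'_j\|+\|\hat m_j-m^0_j\|\lesssim b_*+s_m.\tag{7}$$

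**Step 2: replacing one forecast.** By Lemmas 1 and 2, the tests T3 for $\lambda'$ have second moment $O(\|\lambda'-\hat\lambda\|^2)$. Lemma 4 and (7) give
$$|\Psi(\lambda',\hat m)-\psi_j|\lesssim a_*^2+s_h^2.$$

Consider the link of level $l$ in the chain from $\lambda'$ to $\lambda^*$. Its tests T4 are bounded by $O(\sigma_l)$. If $D_l\le n$, Lemma 4 shows that this link changes $\Psi(\cdot,\hat m)$ by
$$O\Big(\frac{\epsilon_l}{\sigma_l}\big(\sigma_l^2+D_l/n\big)\Big)=O\big(\epsilon_l\sqrt{D_l/n}\big).$$
If $D_l>n$, the same bound holds because $Z_j$ is Lipschitz in the sup norm. For the same reason, the last step to $\lambda^*$ costs $O(\epsilon_{\bar l})=O(s_h^2)$. Summing with (6),
$$|\Psi(\lambda^*,\hat m)-\psi_j|\lesssim a_*^2+s_h^2.\tag{8}$$

Lemma 2 and (7) give $|\Psi(\lambda^*,\hat m)-\theta_j|\lesssim a_*(b_*+s_m)$. The same argument with the tests for $\mathcal M$ gives
$$|\Psi(\hat\lambda,m^*)-\psi_j|\lesssim b_*^2+s_m^2,\qquad |\Psi(\hat\lambda,m^*)-\theta_j|\lesssim b_*(a_*+s_h).$$
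Letting $a_*\to a$ and $b_*\to b_j$, we obtain $|\psi_j-\theta_j|\lesssim\min(E_h,E_m)$, where
$$E_h=a^2+ab_j+as_m+s_h^2,\qquad E_m=b_j^2+ab_j+b_js_h+s_m^2.$$

**Step 3: the minimum.** By symmetry, assume $s_h\le s_m$. If $a\le s_m$, then $E_h\le ab_j+2as_m+s_h^2\le2\mathcal R(a,b_j)$.

If $a>s_m$, then $\mathcal R(a,b_j)\ge ab_j+s_m^2$. In this case $E_h\le3ab_j+s_m^2$ when $a\le b_j$, and $E_m\le3ab_j+s_m^2$ when $a>b_j$. This proves the first claim.

Finally, $\psi_j-\mu_j=\mathbb E_1\xi_{\hat\lambda}(W(\hat\lambda)\hat m_j)$ by (4). The tests T5 have second moment $O(1/n)$, so Lemma 4 gives $n^{-1/2}|\psi_j-\mu_j|\lesssim\log(nJ)/n$. ∎

**Technical Lemmas.** We drop the index $j$ in Lemmas 1–3.

**Lemma 1.**

(i) *We have $\xi_\lambda(W)=1-\omega$. The two forms in (4) agree and lie in $[1-B,B]$.*

(ii) *With $v_k=m_{k+1}$ for $k<r$ and $v_r=\tilde I$,*
$$\zeta_m(f)=\sum_{k\le r}\Big(\sum_{k'\le k}\nu_{k'}f_{k'}\Big)(v_k-m_k).$$

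(iii) *The map $\lambda\mapsto\lambda W(\lambda)$ is $B^3$-Lipschitz for both $\|\cdot\|_\infty$ and $\|\cdot\|_x$.*

*Proof.* (i) We use $\nu_k\lambda_kW_k=W_k-W_{k-1}$. If $\Delta=1$, then $N\equiv0$ and $R_k=\mathbb I\{k\le r\}$. If $\Delta=0$, then $N_k=\mathbb I\{k=r+1\}$ and $R_k=\mathbb I\{k\le r+1\}$. Telescoping gives $\xi_\lambda(W)=1-W_r$ in the first case and $\xi_\lambda(W)=1$ in the second. In both cases, each form of (4) equals
$$\tilde I+\sum_{k\le r}(W_k-W_{k-1})(\tilde I-m_k),$$
which lies in $[1-B,B]$.

(ii) For $k'\le r$, write $\tilde I-m_{k'}=\sum_{k=k'}^r(v_k-m_k)$ and exchange the sums.

(iii) Put $d=\lambda'-\lambda$. Comparing the products $1/W_k$ gives
$$|W_k(\lambda')-W_k(\lambda)|\le B^2\sum_{k'\le k}\nu_{k'}|d_{k'}|.$$
So $W$ is $B^2\bar\nu$-Lipschitz in the sup norm. Since $\pi_k\le\pi_{k'}$ for $k'\le k$, Cauchy–Schwarz gives the same constant for $\|\cdot\|_x$. Finally, $B+B^2\bar\nu\le B^3$. ∎

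**Lemma 2.** *For fixed $\lambda,m\in[0,1]^K$ and $f\in\mathbb R^K$,*
$$\mathbb E_x\xi_\lambda(f)=\langle f,\lambda^0-\lambda\rangle_x,\qquad \mathbb E_x[Z(\lambda,m)-I]=\langle W(\lambda)(\lambda^0-\lambda),\,m-m^0\rangle_x.$$
*Also $\mathbb E_x\zeta_m(f)=\Phi_x(f,m^0-m)$, where*
$$\Phi_x(f,d)=\sum_k\nu_kf_k\Big(\pi_k^+d_k-\sum_{k'>k}\nu_{k'}\lambda^0_{k'}\pi_{k'}d_{k'}\Big).$$
*Both residuals are bounded in absolute value by $B\|f\|_\infty$. Moreover, $\mathbb E_x\xi_\lambda(f)^2\le2B\|f\|_x^2$ and $\mathbb E_x\zeta_m(f)^2\le B\|f\|_x^2$.*

*Proof.* We have $R_k=\mathbb I\{T>t_k,C\ge t_k\}$. Conditional independence gives
$$\mathbb E_x[N_k\mid T]=\nu_k\lambda_k^0\,\mathbb E_x[R_k\mid T],\qquad \mathbb E_x[R_kI]=\pi_km_k^0,\qquad \mathbb E_x[R_k^+I]=\pi_k^+m_k^0.$$
The first mean is immediate. The other two follow by taking expectations in
$$Z-I=\sum_k(m_k-I)W_k(N_k-\nu_k\lambda_kR_k),$$
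$$R_k^+(\tilde I-m_k)=R_k^+(I-m_k)+\sum_{k'>k}N_{k'}(m_{k'}-I).$$
The first of these identities uses Lemma 1(i).

For the bounds, let $H_1=\sum_k|f_k|N_k$ and $H_2=\sum_k\nu_k|f_k|R_k$. Then $|\xi_\lambda(f)|\le H_1+H_2$ and $|\zeta_m(f)|\le H_2$. At most one $N_k$ is nonzero, so $H_1\le\|f\|_\infty$ and $\mathbb E_xH_1^2\le\|f\|_x^2$. Also $H_2\le\bar\nu\|f\|_\infty$, and Cauchy–Schwarz gives $\mathbb E_xH_2^2\le\bar\nu\|f\|_x^2$. ∎

**Lemma 3.** *We have $|\Phi_x(f,d)|\le B\|f\|_x\|d\|_x$ and $\Phi_x(\gamma d,d)\ge\frac14\|d\|_x^2$.*

*Proof.* For the first bound, use $\pi_{k'}\le\sqrt{\pi_k\pi_{k'}}$ for $k<k'$, then Cauchy–Schwarz and $1+\bar\nu\le B$.

For the second, let $G_k=\prod_{k'\le k}(1-\nu_{k'})$, and let $\Sigma=\sum_k\nu_k\gamma_k\pi_k^+d_k^2$ be the diagonal part of $\Phi_x(\gamma d,d)$. Telescoping gives
$$\sum_{k'>k}\nu_{k'}G_{k'-1}\le G_k,\qquad \sum_{k<k'}\nu_k\gamma_kG_k\le\tfrac12\gamma_{k'}G_{k'}.$$
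The off-diagonal part is at most $\sum_{k<k'}\nu_k\nu_{k'}\gamma_k\pi_{k'}|d_kd_{k'}|$ in absolute value. Insert
$$|d_kd_{k'}|\le\frac{G_{k'-1}}{4G_k}d_k^2+\frac{G_k}{G_{k'-1}}d_{k'}^2.$$
The first terms contribute at most $\Sigma/4$, because $\pi_{k'}\le\pi_k^+$. The second terms contribute at most $\Sigma/2$, because $\pi_{k'}/G_{k'-1}\le\pi_{k'}^+/G_{k'}$. Thus $\Phi_x(\gamma d,d)\ge\Sigma/4$. Finally, $\gamma_k\pi_k^+\ge\pi_k^+/G_k\ge\pi_k$, so $\Sigma\ge\|d\|_x^2$. ∎

**Lemma 4.** *With probability at least $1-2/n$, every test, evaluated at $(O,z_S(X))$, satisfies*
$$\mathbb E_1\phi\le2\beta\,\mathbb E_1\phi^2+\frac{2}{n\beta}\log\frac{n}{V_0(\phi)}.$$

*Proof.* If $y=\Pi(y+c)$, then $c(y'-y)\le0$ for every $y'\in[0,1]$. Apply this to (5). Lemma 1(ii) gives $\zeta_{j,m_j}(F^{(j)})\le0$ for every outcome, and Lemma 2 gives $\mathbb E_x\xi_\lambda(F^{(0)})\le0$.

The increment of $\sum_\phi V_i(\phi)$ is $\beta$ times the sum of these residuals. Also $|\beta\phi|\le2\beta B^4\le1/2$. Hence $\sum_\phi V_i(\phi)$ is a nonnegative supermartingale starting at one.

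Let $\phi_i$ be the value of the test in round $i$, and let $\mathcal F_{i-1}$ denote the past. Since $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$, the variable
$$\tilde V(\phi)=\prod_{i=1}^n\frac{\exp\big(\beta\mathbb E[\phi_i\mid\mathcal F_{i-1}]-2\beta^2\mathbb E[\phi_i^2\mid\mathcal F_{i-1}]\big)}{1+\beta\phi_i}$$
has mean at most one. By Markov's inequality, with probability at least $1-2/n$, both $\sum_\phi V_n(\phi)$ and $\sum_\phi V_0(\phi)\tilde V(\phi)$ are at most $n$.

The conditional moments, averaged over $i$, equal $\mathbb E_1\phi$ and $\mathbb E_1\phi^2$. On this event, therefore,
$$\exp\big(n\beta\mathbb E_1\phi-2n\beta^2\mathbb E_1\phi^2\big)=\tilde V(\phi)\frac{V_n(\phi)}{V_0(\phi)}\le\frac{n^2}{V_0(\phi)^2}.$$
Taking logarithms completes the proof. ∎

### A.2 Proof of Theorem 2

The coverage equals $\mathbb E\theta_{\hat j}$. By (6), $\mathcal R\ge1/(2n)$, and always $|\psi_j|\le B$. Theorem 1 therefore gives $\mathbb E|\psi_{\hat j}-\theta_{\hat j}|\lesssim\mathbb E\mathcal R(a,b_{\hat j})$. It remains to prove
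$$|\mathbb E\psi_{\hat j}-(1-\alpha)|\lesssim1/n.\tag{9}$$

By Hoeffding's inequality, with probability at least $1-1/n$,
$$\sup_u|\hat\psi(u)-\psi(u)|\le B\sqrt{2\log(2nJ)/n}\le\rho/4.\tag{10}$$
The complementary event contributes $O(1/n)$ to (9). Condition on the first two folds and assume (10). Then
$$\Gamma=\psi(u_+)-\psi(u_-)\in[3\rho/2,5\rho/2],\qquad y^*=\frac{1-\alpha-\psi(u_-)}{\Gamma}\in[3/8,5/8].$$
Under this conditioning, $\mathbb E\psi_{\hat j}-(1-\alpha)=\Gamma\,\mathbb E(y_n-y^*)$.

The bracket in step 3 of Algorithm 2 equals $-\Gamma(y_{i-1}-y^*)+\varepsilon_i$. Here the $\varepsilon_i$ are martingale differences with conditional range at most $2B$. Put $q=1-\delta\Gamma/\rho\in[0,1-\delta]$, and define
$$d_0=y_0-y^*,\qquad d_i=qd_{i-1}+(\delta/\rho)\varepsilon_i.$$
The variable $d_i-q^id_0$ is a sum of martingale differences. Their squared ranges add up to at most
$$\frac{4B^2\delta^2}{\rho^2(1-q^2)}\le\frac{4B^2\delta}{\rho^2}\le\frac1{25\log n}.$$
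The Azuma–Hoeffding inequality gives $\mathbb P(|d_i-q^id_0|>1/4)\le2n^{-3}$.

Since $|d_0|\le1/8$, all $|d_i|$ are at most $3/8$ outside an event of probability $2n^{-2}$. In that case induction shows that the projection is never active and $y_i=y^*+d_i$. Also $|\mathbb Ed_n|\le q^n\le1/n$ and $\mathbb Ed_n^2\le1$. Applying Cauchy–Schwarz on the exceptional event,
$$|\mathbb E(y_n-y^*)|\le1/n+2n^{-2}+\sqrt2/n.$$
This proves (9). ∎

### A.3 Proof of Theorem 3

Work on the events of Theorem 1 and (10). Then $|\mu(\hat u)-(1-\alpha)|\lesssim\rho$. Let $j^*$ attain the minimum in the statement, and let $\varepsilon_0$ be that minimum plus $\rho$. Theorem 1 gives $|\mu_{j^*}-\mu(\hat u)|\lesssim\varepsilon_0$.

We have $\omega\ge\Delta$ and $\mathbb P(\Delta=1\mid X,T)\ge1/B$. Hence
$$\mu_{j'}-\mu_j\ge(\theta_{j'}-\theta_j)/B\ge0\qquad(j\le j').$$
If $\hat j-1\le j^*$, then $\theta_{\hat j-1}\le\theta_{j^*}$. Otherwise, since $\hat j-1\le\hat u$,
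$$\theta_{\hat j-1}-\theta_{j^*}\le B(\mu(\hat u)-\mu_{j^*})\lesssim\varepsilon_0.$$
As $|\theta_{j^*}-(1-\alpha)|\le\varepsilon_0$, this proves one inequality. The other follows in the same way from $\hat j+1\ge\hat u$. ∎

### A.4 Proof of Corollary 1

Let $\mathcal M$ consist of the constant $1-\alpha$. Let $\hat e_c$ be $c/\hat w$ clipped to $[1/B,1]$, and take
$$\mathcal H=\{(1-\hat e_c)/\nu_1:\ c=1/n,2/n,\dots,1\}.$$
Both squared radii are $O(\log n/n)$, so $\mathcal R(a,b_j)\lesssim ab_j+\log n/n$.

Let $c$ be the first grid point at or above $\mathbb P(\Delta=1)$, and let $\lambda^*$ be the corresponding member of $\mathcal H$. Then $|\hat e_c-e|\le\min(1,B|\hat w-w|)+B/n$. Since $w\le B$,
$$a\lesssim\bar M_1+1/n,\qquad \|\lambda^*-\lambda^0\|^2\le\mathbb E|\lambda^*-\lambda^0|\lesssim M_1+1/n.$$
Lemma 2 gives $|\Psi(\lambda^*,\hat m)-\theta_j|\le B\,\mathbb E|\lambda^*-\lambda^0|$. Together with (8) and (9), this proves the first claim.

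For the second claim, by Theorem 2 it suffices to show that $b_{\hat j}=O(M_2+\rho)$ with probability at least $1-3/n$. Since $b_j\le1$, we may assume that $M_2+\rho$ is below a small constant.

If $M_2+|\eta|\le r_0$, the band with offset $\eta$ has conditional coverage within $2f_2(M_2+|\eta|)$ of $1-\alpha$. This also bounds its $b_j$. Taking $\eta=0$ in Theorem 3 gives $\varepsilon=O(M_2+\rho)$.

For $0\le y\le r_0$, offsets at least $M_2+y$ have coverage at least $1-\alpha+f_1y$. Offsets at most $-M_2-y$ have coverage at most $\max(0,1-\alpha-f_1y)$. Theorem 3 therefore confines the selected offset to
$$|\hat\eta|\le M_2+2\varepsilon/f_1+2/n=O(M_2+\rho).$$
Hence $b_{\hat j}=O(M_2+\rho)$. ∎

### A.5 Proof of Corollary 2

Constants here may depend on $B,L,\tau$. We may assume $t_K<\tau$, since later censoring has no effect. On the training fold, form the Breslow estimators
$$\hat\Lambda_g(t)=\sum_{i:\ \Delta_i=1,\ Y_i\le t,\ Y_i<\tau}\Big(\sum_{i':\,Y_{i'}\ge Y_i}e^{g(X_{i'})}\Big)^{-1}.$$
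Call $(g,\Lambda)$ *compatible* if $g$ is in the $1/n$-net of $\mathcal G$, $\Lambda$ is a nondecreasing $L$-Lipschitz function with $\Lambda(0)=0$, and
$$|(\hat\Lambda_g-\Lambda)(t)-(\hat\Lambda_g-\Lambda)(t')|\le c_0\big(\sqrt{\delta|t-t'|}+\delta\big)\qquad\text{for all }t,t'\in[0,\tau].\tag{11}$$
Here $c_0$ is a large constant. Let $\mathcal M$ consist of the zero array and the arrays $m^{g,\Lambda}$ implied by compatible pairs.

Each entry of $m^{g,\Lambda}$ is a difference of two terms, each equal to $0$, $1$ or $\exp\{-e^{g(x)}(\Lambda(t)-\Lambda(t_k))\}$ with $t\ge t_k$. So $m^{g,\Lambda}$ is Lipschitz in $(g,\Lambda)$ for the sup norms.

**The class nearly contains the truth.** We have $\mathbb P(Y=\tau)\ge e^{-L\tau e^L}/B=:2c_1$. With probability $1-O(1/n)$, every risk set on $[0,\tau]$ has at least $c_1n$ members. Stop $\hat\Lambda_{g_0}-\Lambda_0$ when the risk set falls below that size. The result is a martingale with jumps $O(1/n)$ and predictable variation $O(|t-t'|/n)$ between $t$ and $t'$.

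We use Bernstein's inequality for martingales (van de Geer, 1995, Lemma 2.1). If a martingale starts at zero, has jumps bounded by $c$ and has predictable variation at most $v$, then its absolute value at a given time exceeds $y$ with probability at most $2\exp\{-y^2/(2(v+cy))\}$.

Apply this to all pairs of points in a grid of mesh $\tau/n$. A union bound gives an estimate of the form (11) for $(g_0,\Lambda_0)$ on the grid, with probability $1-O(1/n)$. It extends to all $t,t'$ because $\hat\Lambda_{g_0}$ is monotone and $\Lambda_0$ is Lipschitz.

Replacing $g_0$ by its nearest net point $g$ multiplies $\hat\Lambda$ by a factor in $[e^{-1/n},e^{1/n}]$, which changes it by $O(1/n)$. Thus, with probability $1-O(1/n)$, the pair $(g,\Lambda_0)$ is compatible and $b=O(1/n)$.

**The class is small.** Fix $g$ and $\epsilon\ge\delta$. Suppose two compatible baselines agree within $\epsilon$ on a grid of mesh $\epsilon^2/\delta$ containing $0$. By (11), they agree within $(1+4c_0)\epsilon$ everywhere. Rounding their grid values shows that, for $\epsilon$ above a constant multiple of $\delta$,
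$$\log\mathcal N(\epsilon)=O\Big(D+\log n+\frac{\log^2n}{n\epsilon^2}\Big).$$
For $s^2$ above a constant multiple of $\delta$, the integral in (3) is therefore
$$O\big(s\sqrt{D+\log(nJ)}+\log^2n/\sqrt n\big).$$
So $s_m^2=c(D+\log J+\log^2n)/n$ satisfies (3) for a large constant $c$. We may assume $s_m\le1$, since otherwise every band satisfies the claim.

When $b=O(1/n)$, we have $\mathcal R(a,b)\le(a+s_h)b+2s_m^2=O(s_m^2)$. Apply Theorem 2 and average over the training fold. ∎

### A.6 Proof of Theorem 4

We perturb both nuisance functions in a common hidden direction, following Robins et al. (2009) and Balakrishnan et al. (2023). A bound on coverage needs two further steps: the test point must enter the mixture, and the total variation distance must be smaller than $\mathcal R$.

Let $\chi_1,\dots,\chi_A$ be the first $A$ Rademacher functions on $[0,1]$. They take values $\pm1$, have mean zero and are orthonormal. For $u,v\in[0,1/9]$, define $P_i$ as follows. The covariate is uniform, $T\perp\Delta\mid X$, and
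$$\mathbb P(\Delta=1\mid x)=\frac{1+u\chi_i(x)}2,\qquad \frac{d\mathbb P_{T\mid x}}{dF_*}(t)=1+v\,h(t)(\chi_i(x)-u).$$
These laws satisfy Assumption 1. Their nuisance functions differ from those of $P_0$ by at most $u$ and $2v$, respectively.

Relative to $P_0$, a censored observation has likelihood ratio $1-u\chi_i(X)$. Since $\chi_i^2=1$, an uncensored observation has likelihood ratio
$$1+\chi_i(X)\{u+v(1-u^2)h(T)\}.$$
Under a law $Q$, let $X'$ be uniform and let $T'$ be independent of it, with $F_*$-density $1-uvh$. Relative to $Q$, the test point has likelihood ratio
$$1+\chi_i(X')\frac{vh(T')}{1-uvh(T')}.$$

Every factor has the form $1+\chi_i(X)H$. Here $H$ does not depend on $i$, is independent of $X$ under the reference law, and satisfies $|H|\le2\max(u,v)$. Let $\bar P$ be the joint law of the data and the test point, averaged over $i=1,\dots,A$. Orthonormality gives
$$\chi^2\big(\bar P\,\|\,P_0^{4n}\otimes Q\big)\le A^{-1}\exp\{20n\max(u,v)^2\}.$$

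Suppose that
$$A\ge n^8,\qquad \max(u,v)^2\le\frac{\log A}{40n}.\tag{12}$$
Then the total variation distance is at most $A^{-1/4}\le n^{-2}$. Coverage under $P_0^{4n}\otimes Q$ differs from coverage under $P_0$ by exactly $uv\kappa$. Hence one of $P_0,\dots,P_A$ has coverage error at least
$$(uv\kappa-n^{-2})/2.\tag{13}$$

Now choose the row below that corresponds to the largest term of $\mathcal R(a,b)$. Both classes always contain the nuisance functions of $P_0$.

| Term | $(9u,9v)$ | $A$ | Classes that also contain the alternatives |
|---|---|---|---|
| $ab$ | $(a,b)$ | sufficiently large | neither |
| $s_m\min(a,s_m)$ | $(\min(a,s_m),s_m)$ | $A_m-1$ | $\mathcal M$ |
| $s_h\min(b,s_h)$ | $(s_h,\min(b,s_h))$ | $A_h-1$ | $\mathcal H$ |
| $\min(s_h,s_m)^2$ | both equal to $\min(s_h,s_m)$ | $\min(A_h,A_m)-1$ | both |

Each row respects the bounds on class sizes and approximation errors. Condition (12) holds because $\log(nJ(A+1))\le2\log A$ when $A\ge(nJ)^8$. Finally, $uv\ge\mathcal R(a,b)/324$, so (13) proves the theorem. ∎

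## B Supplementary Notes

### B.1 Continuous censoring times

Suppose that $T\le\tau$, that $T\perp C\mid X$, and that $C$ has conditional hazard rate at most $L$ on $[0,\tau]$. Put $t_k=(k-1)\tau/K$. Let $\tilde C$ be $C$ rounded down to this grid if $C<\tau$, and let $\tilde C=\infty$ otherwise. Then $\tilde C$ satisfies Assumption 1 with $\nu_k=1-e^{-L\tau/K}$ and $B=\max(2,e^{L\tau})$.

Round each observed censoring time down to the grid. This reproduces the observation generated by $\tilde C$ unless $\tilde C<T\le C$, an event of probability at most $L\tau/K$. With $K=n^2$, the two versions of a sample of size $4n$ coincide with probability at least $1-4L\tau/n$. Our constants do not depend on $K$. Hence Theorems 2 and 3 and Corollary 2 extend to this setting, with an additional $O(1/n)$ in the error or the failure probability.

### B.2 The lower bound within the Cox model

Take $a=1$ and the second row of the table, so that $u=v=s_m/9$. Let $F_\pm$ be the law of $\min(T^*,1)$, where $T^*$ is exponential with rate $e^{\pm v/2}$. Choose
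$$F_*=\tfrac{1+u}2F_++\tfrac{1-u}2F_-,\qquad h=\frac1{2v}\,\frac{d(F_+-F_-)}{dF_*}.$$
Then $|h|\le1$, because $|\log(dF_+/dF_-)|\le2\sinh(v/2)$.

Under $P_i$, the conditional law of $T$ is $F_+$ or $F_-$ according to the sign of $\chi_i(x)$. This is a Cox model with predictor $v\chi_i/2$. The law $P_0$ is a Cox model with predictor zero and a bounded baseline hazard. All these laws fall under Corollary 2 with $|\mathcal G|=A_m$.

For $0\le t<1$,
$$\int_{(0,t]}h\,dF_*=\frac{e^{-te^{-v/2}}-e^{-te^{v/2}}}{2v}\ge t/8,$$
and the integral vanishes for $t\ge1$. So a band $(0,\hat U(x)]$ has
$$\kappa\ge\tfrac18\,\mathbb E_{P_0}[\hat U(X')\,\mathbb I\{\hat U(X')<1\}].$$
By (13), its worst-case coverage error is at least $\kappa\log|\mathcal G|/(162n)-n^{-2}$.
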